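# BOUNDARY CONTROL OF THE HEAT EQUATION WITH A CONCAVE BARRIER LAW: THE EXACT CONDITION FOR INTEGRABLE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation on a smooth bounded domain is controlled through the condition $\partial y/\partial\nu+\beta(y)\ni u+f$, where $\beta$ is concave, nondecreasing and $C^1$ on $]0,\infty[$. Let $2\le m<\infty$. The classical optimality system, with adjoint flux in $L^1$, is shown to hold at all optimal pairs with $u+f\in L^m$ and suitably integrable initial data if and only if $\int_0^1\beta'(r)^{(m-1)/(2m)}r^{-1/2}dr=\infty$. The same condition decides whether the control-to-state map is always Gâteaux differentiable at such data.

## 1. INTRODUCTION

The subject of this paper is the range of validity of first order optimality conditions for the system

$$
\begin{aligned}
&y_t-\Delta y=0 &&\text{in } Q=\Omega\times]0,T[,\\
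&\partial y/\partial\nu+\beta(y)\ni u+f &&\text{on } \Sigma=\Gamma\times]0,T[,\\
&y(\cdot,0)=y_0 &&\text{in }\Omega .
\end{aligned}\tag{1.1}
$$

The domain $\Omega\subset\mathbb R^N$ is bounded, with $C^\infty$ boundary $\Gamma$, and $\beta$ is a maximal monotone graph which confines the state to $y\ge0$.

Barbu [1] proved two theorems for systems of this kind, with a general symmetric elliptic operator and $u,f\in L^2(\Sigma)$. If $\beta$ is locally Lipschitz on all of $\mathbb R$ and obeys a growth condition, the adjoint flux $\partial p/\partial\nu$ is integrable and satisfies the linearized boundary condition. For the Signorini graph the flux is a measure, and only its absolutely continuous part is described. Smooth barriers such as $\log r$ or $-r^{-\kappa}$ lie between the two cases.

We determine, among concave barriers, how far the first conclusion extends. For $u+f\in L^m(\Sigma)$, $2\le m<\infty$, the criterion is the divergence of

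$$
I_m(\beta)=\int_0^1\beta'(r)^{\frac{m-1}{2m}}\,\frac{dr}{\sqrt r}.\tag{1.2}
$$

It does not involve $N$. Thus the conclusion holds for $-r^{-\kappa}$ exactly when $\kappa\ge 1/(m-1)$, and it fails for $\log r$ for every finite $m$. In the setting $m=2$ of [1], it holds for a law equal to $-r^{-1}|\log r|^{-a}$ near $0$ exactly when $a\le4$.

For singular nonlinearities, differentiability is usually obtained from bounded controls and a uniform separation of the state from the singularity; see Colli and Sprekels [5]. Christof [3] proved differentiability for an elliptic equation with a non-Lipschitz power, and posed the adjoint equation in a weighted Sobolev space. Measures are familiar in obstacle problems [14] and in the subdifferentials of barrier functionals [15]. We know of no earlier necessary and sufficient condition on the nonlinearity. Zero sets of Sobolev functions with an integrable negative power have also been studied (see [16]), but smallness of the zero set does not account for (1.2): our positive result covers states which touch the barrier on a set of positive capacity (see the final Remark).

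We write $m'=m/(m-1)$, $\alpha=1/(2m')<1/2$ and $n=N+1$. The symbol $\operatorname{av}$ denotes a mean value, and $\nabla$ is the spatial gradient. On $\Sigma$ we use the distance $d((\sigma,t),(\sigma',t'))=|\sigma-\sigma'|+|t-t'|^{1/2}$ and the maximal operator

$$M\phi(Y)=\sup_{r>0}r^{-n}\int_{d(Y,Z)<r}|\phi(Z)|\,dZ,$$

which is bounded on $L^s(\Sigma)$ for $s>1$. We put $\Sigma_\tau=\Gamma\times]\tau,T[$ and extend functions on $\Sigma_\tau$ by zero. Finally, $H=L^2(Q)\times L^2(\Omega)$ and $\mathcal W=\{y\in L^2(0,T;H^1(\Omega)):y_t\in L^2(0,T;H^1(\Omega)')\}$.

## 2. THE STATE SYSTEM AND ITS ADJOINT

We fix $m\in[2,\infty[$ and use the following assumptions.

(i) $\beta\in C^1(]0,\infty[)$ is nondecreasing and concave. As a graph, $\beta(r)=\emptyset$ for $r<0$, and $\beta(0)=\,]-\infty,\beta(0+)]$, which is empty if $\beta(0+)=-\infty$.

Absorbing a constant in $f$, we take $\beta(1)=0$. We set $V=\beta'$ and $b=\max(-\beta,0)$. Both functions are nonincreasing.

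(ii) $y_0\in L^2(\Omega)$, $y_0\ge0$ and $\int_\Omega\int_{y_0(x)}^\infty b(r)^{m-1}dr\,dx<\infty$.

For $m=2$, (ii) is the hypothesis of [1, Proposition 1], and for $m>2$ it implies that hypothesis. Hence for each $w=u+f\in L^2(\Sigma)$, problem (1.1) has a unique solution $y\in\mathcal W$, with $\partial y/\partial\nu=w-\xi$, $\xi\in L^2(\Sigma)$ and $\xi\in\beta(y)$ a.e. We define $S:L^2(\Sigma)\to H$ by $Sw=(y,y(T))$.

Let $L\gamma$ be the solution of the heat equation with zero initial value and flux $\gamma$. The operator $L$ preserves order and is bounded from $L^2(\Sigma)$ to $\mathcal W$. By comparison, two states satisfy

$$|y_1-y_2|\le L|w_1-w_2|,\tag{2.1}$$

so $S$ is Lipschitz. The Gaussian upper bound for the Neumann heat kernel [6, Chapter 3] gives

$$|L\gamma(x,t)|\le C\int_0^t(t-s)^{-1/2}\|\gamma(\cdot,s)\|_{L^\infty(\Gamma)}ds .\tag{2.2}$$

By interpolation, $\gamma\mapsto L\gamma|_\Sigma$ is bounded on $L^m(\Sigma)$.

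For a small fixed $r_0$ let $\mathcal Ny(\sigma,t)=\sup_{0<r<r_0}|\nabla y(\sigma-r\nu(\sigma),t)|$. We shall use the maximal estimate for the Neumann problem [7], [2]:

$$\|\mathcal N L\gamma\|_{L^m(\Sigma)}\le C\|\gamma\|_{L^m(\Sigma)}.\tag{2.3}$$

(For $N=1$ it follows from the Poisson formula for $(L\gamma)_x$.)

**LEMMA 1.** *Assume (i), (ii) and $\beta(0+)=-\infty$. Let $w$ range over a bounded subset of $L^m(\Sigma)$, and let $0<\tau<T$. Then $b(y)$ is bounded in $L^m(\Sigma)$, and there are functions $g\ge0$, bounded in $L^m(\Sigma_\tau)$, such that outside a null set*

$$|y(Y)-y(Z)|\le d(Y,Z)\,(g(Y)+g(Z)),\qquad Y,Z\in\Sigma_\tau.\tag{2.4}$$

Following Hajłasz [8], we call such a $g$ a *pointwise gradient*.

*Proof.* Since $y\ge0$ on $\Sigma$ and at $t=0$, we have $y\ge0$ in $Q$. Let $b_k=\min(b,k)$. The function $-b_k^{m-1}$ is Lipschitz and nondecreasing on $[0,\infty[$. Testing with $-b_k(y)^{m-1}$ and using (ii), we get

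$$\int_\Sigma b_k(y)^m\le\int_\Sigma|w|\,b_k(y)^{m-1}+C.$$

This proves the first claim.

The flux $\gamma=w-\beta(y)$ is at most $|w|+b(y)$. So $0\le y\le y^0+L(|w|+b(y))$, where $y^0$ has initial value $y_0$ and zero flux. Hence $y$ is bounded in $L^m(\Sigma_{\tau/4})$. Since $\beta(y)\le V(1)y$, so is $\gamma$.

The function $y-L(\gamma1_{t>\tau/4})$ has zero flux for $t>\tau/4$, and therefore has bounded gradient for $t\ge\tau/2$. By (2.3), $g_0=1_{t>\tau/2}\,\mathcal Ny$ is bounded in $L^m(\Sigma)$.

Consider a point with $t>\tau$, at small distance $r$ from $\Sigma$ and within parabolic distance $Cr$ of $Y$. Interior estimates for the caloric function $\nabla y$ give $|\nabla y|+r|y_t|\le CMg_0(Y)$ at that point. If $r=d(Y,Z)$ is small, join $Y$ to $Z$ by two normal segments of length $r$ and a path at depth $r$. This gives (2.4) with $g=CMg_0$. Adding $Cy$ to $g$ takes care of the other pairs. ∎

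Given $(h,h_T)\in H$ and a bounded measure $\mu$ on $\Sigma$, consider

$$-p_t-\Delta p=h\ \text{ in }Q,\qquad \partial p/\partial\nu+\mu=0\ \text{ on }\Sigma,\qquad p(T)=h_T.\tag{2.5}$$

As in [1, (3.11)], this means that $p\in L^2(0,T;H^1(\Omega))$ and

$$\int_Q(p\psi_t+\nabla p\cdot\nabla\psi)+\int_\Sigma\psi\,d\mu=\int_Qh\psi+\int_\Omega h_T\psi(T)\tag{2.6}$$

for all $\psi\in C^1(\overline Q)$ with $\psi(0)=0$. The data $(h,h_T)$ and the trace $p|_\Sigma$ determine $p$, and hence $\mu$. To see this, test with solutions of forward Dirichlet problems with sources in $C_0^\infty(Q)$.

If $0\le W\in L^\infty(\Sigma)$, then (2.5) with $\mu=Wp$ has a solution $p=p[W;h,h_T]\in\mathcal W$, which is linear and increasing in the data. Testing with $p$ and with approximations of $\operatorname{sgn}p$ gives

$$\|p\|_{L^2(0,T;H^1)}\le C\|(h,h_T)\|_H,\qquad \int_\Sigma W|p|\le\|h\|_{L^1}+\|h_T\|_{L^1},\tag{2.7}$$

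with $C$ independent of $W$. For $\omega=L\gamma$ we also have

$$\int_Qh\omega+\int_\Omega h_T\,\omega(T)=\int_\Sigma p\,(\gamma+W\omega).\tag{2.8}$$

**LEMMA 2.** *Let $W\ge0$ be measurable and finite a.e. Then (2.5) has at most one solution with $\mu=Wp\in L^1(\Sigma)$.*

*Proof.* Take zero data. Choose bounded $\mu_j\to\mu$ in $L^1(\Sigma)$, and let $p_j\in\mathcal W$ be the corresponding solutions. Testing with $L\gamma$, $\gamma\in C_0^\infty(\Sigma)$, and using (2.2), we find $p_j\to p$ in $L^1(\Sigma)$. Since $\int_\Sigma\mu_j\arctan p_j\le0$, we obtain $\int_\Sigma Wp\arctan p\le0$. Thus $\mu=0$, and then $p=0$. ∎

## 3. THE MAIN RESULTS

The control problem is to minimize

$$\frac12\int_Q\ell\,(y-y_d)^2+G(u)+\varphi(y(T))\tag{3.1}$$

over $u\in L^2(\Sigma)$, subject to (1.1). Here $\ell\in L^\infty(Q)$, $y_d\in L^2(Q)$ and $f\in L^2(\Sigma)$. The function $\varphi:L^2(\Omega)\to\mathbb R$ is convex and continuous, and $G:L^2(\Sigma)\to\,]-\infty,\infty]$ is convex, proper and lower semicontinuous.

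**THEOREM 1.** *Assume (i), (ii) and $I_m(\beta)=\infty$. Then $S:L^2(\Sigma)\to H$ is Gâteaux differentiable at every point of $L^m(\Sigma)$.*

*If $(y^*,u^*)$ is optimal for (3.1) and $u^*+f\in L^m(\Sigma)$, then $y^*>0$ a.e. on $\Sigma$, and there is $p\in L^2(0,T;H^1(\Omega))$ with $\beta'(y^*)p\in L^1(\Sigma)$ such that, in the sense of (2.6),*

$$p_t+\Delta p=\ell\,(y^*-y_d)\ \text{ in }Q,\qquad p(T)\in-\partial\varphi(y^*(T)),\tag{3.2}$$

$$\partial p/\partial\nu+\beta'(y^*)p=0\ \text{ on }\Sigma,\tag{3.3}$$

$$p|_\Sigma\in\partial G(u^*).\tag{3.4}$$

For $m=2$ the condition on $u^*+f$ is automatic. The next theorem shows that the divergence of $I_m(\beta)$ is necessary for every law satisfying (i), on every cylinder $Q$.

**THEOREM 2.** *Assume (i) and $I_m(\beta)<\infty$, and let $y_0=1$. There are $f\in L^m(\Sigma)$ and a compact null set $K\subset\,]0,T[$ such that the problem of minimizing*

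$$\int_\Omega y(x,T)\,dx+\frac12\int_\Sigma u^2\tag{3.5}$$

*subject to (1.1) has a unique optimal pair $(y^*,u^*)$, with the following properties.*

*(a) $u^*$ is bounded. The trace of $y^*$ is continuous and vanishes exactly on $\Gamma\times K$, and $\beta'(y^*)\in L^1(\Sigma)$.*

*(b) Exactly one $p$ with a bounded measure as flux satisfies (3.2) and (3.4). For this $p$, $\ \partial p/\partial\nu+\beta'(y^*)p$ is a nonzero positive measure carried by $\Gamma\times K$. In particular, (3.2)–(3.4) has no solution.*

*(c) $S$ is not Gâteaux differentiable at $u^*+f\in L^m(\Sigma)$.*

## 4. AN ESTIMATE FOR THE ADJOINT FLUX

Define

$$\Psi(s)=\int_s^{1/2}V(2r)^\alpha r^{-1/2}dr\quad(0<s\le\tfrac12),\qquad\Psi(s)=0\quad(s>\tfrac12).$$

Then $\Psi(0+)=\infty$ exactly when $I_m(\beta)=\infty$. The aim of this section is to improve the $L^1$ bound in (2.7) by the factor $\Psi$.

**PROPOSITION 1.** *Assume (i) and let $0<\tau<T/3$. Let $z$ be measurable on $\Sigma$, with $\inf z>0$ and with a pointwise gradient $g$ on $\Sigma_\tau$. Suppose that $\|b(z)\|_{L^m}+\|g\|_{L^m}\le C_0$. Let $W\in L^\infty(\Sigma)$, $W\ge V(z)$, and $q=p[W;1,1]$. Then*

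$$\int_{2\tau}^{T-\tau}\!\!\int_\Gamma\Psi(z)\,Wq\le C,$$

*where $C$ depends only on $\Omega,T,m,\tau$ and $C_0$.*

Two lemmas are needed. The first is a nonlocal relative of the square root inequality of Lions and Villani [11]. Its proof combines Hedberg's balancing argument [9] with the duality argument for Marcinkiewicz integrals (for which see [17]).

**LEMMA 3.** *Let $z\ge0$ have a pointwise gradient $g\in L^m(\Sigma_\tau)$, and put*

$$Dz(Y)=\int_{\Sigma_\tau}\frac{\big(\sqrt{z(Z)}-\sqrt{z(Y)}\big)_+^2}{d(Y,Z)^{n+1}}\,dZ .$$

*Then $\|Dz\|_{L^m(\Sigma_\tau)}\le C\|g\|_{L^m(\Sigma_\tau)}$.*

*Proof.* We may suppose $g\not\equiv0$. Write $g^*=Mg$ and $d=d(Y,Z)$. For $0<\varepsilon\le1$, average $|z(Y)-z(X)|+|z(X)-z(Z)|$ over the points $X\in\Sigma_\tau$ with $d(X,Y)<\varepsilon d$. This gives

$$|z(Y)-z(Z)|\le Cd\,\big(\varepsilon g^*(Y)+\varepsilon^{-n}g^*(Z)\big).$$

Put $\Lambda=\max(1,g^*(Y)/g^*(Z))$ and $\varepsilon=\Lambda^{-1/(n+1)}$. The right side is then at most $Cd\,g^*(Z)\Lambda^{n/(n+1)}$.

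Let $a=1+1/(2n)$, $\theta=an/(n+1)<1$ and $\rho=z(Z)/g^*(Z)$. If $z(Z)>z(Y)$, then

$$\big(\sqrt{z(Z)}-\sqrt{z(Y)}\big)^2\le z(Z)\Big(\frac{z(Z)-z(Y)}{z(Z)}\Big)^a\le C\Lambda^\theta g^*(Z)\,\rho\min(1,d/\rho)^a .$$

Since $a>1$, summation over dyadic annuli about $Z$ gives, for $\phi\ge0$,

$$\int\phi(Y)\,\rho\min(1,d/\rho)^a\,d^{-n-1}dY\le CM\phi(Z).$$

Consequently

$$\int\phi\,Dz\le C\int\Big(g^*M\phi+(g^*)^{1-\theta}M\big(\phi\,(g^*)^\theta\big)\Big)\le C\|g\|_{L^m}\|\phi\|_{L^{m'}}.$$

In the last term we used the boundedness of $M$ on $L^s$, where $1/s=1/m'+\theta/m<1$. ∎

The second lemma is a Hardy inequality on the half space of points $(X,r)$, where $X=(x',t)\in\mathbb R^{N-1}\times\mathbb R$ and $r>0$. The space variables are $(x',r)$. Let

$$B_r(X)=\{(x'+re',\,t+sr^2):|e'|<1,\ |s|<1\}.$$

**LEMMA 4.** *Let $v$ be smooth in the open half space, with $0\le v\le2\lambda$, $\nabla v\in L^2$ and $v_t=\operatorname{div}E+E_0$. Then*

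$$\iint\operatorname*{av}_{Y\in B_r(X)}|v(X,r)-v(Y,0)|^2\,\frac{dX\,dr}{r^2}\le C\big(\|\nabla v\|_{L^2}^2+\|E\|_{L^2}^2+\lambda\|E_0\|_{L^1}\big).$$

*Proof.* For $e=(e',e_N)$ with $|e|\le2$ and $e_N\ge0$, and for $|s|\le1$, put $v_{e,s}(X,r)=v(x'+re',t+sr^2,re_N)$. We use the same notation for $E$ and $E_0$. This substitution has Jacobian $e_N$. Integrate $\nabla v$ along the segment from $\tilde e$ to $e$ and apply Minkowski's inequality. For $e_N\ge1/2$ we get

$$\|(v_{e,s}-v_{\tilde e,s})/r\|_{L^2}\le C\|\nabla v\|_{L^2}\int_0^1\theta^{-1/2}d\theta .\tag{4.1}$$

Let $\bar v_s=\int v_{e,s}\chi(e)\,de$, where $\chi$ is a smooth probability density supported within distance $1/2$ of $(0,1)$. By (4.1), we may replace $v(X,r)=v_{(0,1),0}$ by $\bar v_0$, and $v(Y,0)=v_{(e',0),s}$ by $\bar v_s$. Now

$$\partial_s\bar v_s=-r\int E_{e,s}\cdot\nabla\chi\,de+r^2\int(E_0)_{e,s}\,\chi\,de .$$

Hence $|\bar v_s-\bar v_0|\le\min(2\lambda,\,rA+r^2A_0)$, where $\|A\|_{L^2}\le C\|E\|_{L^2}$ and $\|A_0\|_{L^1}\le C\|E_0\|_{L^1}$. It follows that $r^{-2}|\bar v_s-\bar v_0|^2\le2A^2+4\lambda A_0$. ∎

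*Proof of Proposition 1.* The function $q$ is smooth and positive in $Q$, and $q\le1+T$. By (2.7), and by testing with $\min(q,\lambda)$,

$$\int_\Sigma Wq\le C,\qquad\int_{\{q\le\lambda\}}|\nabla q|^2\le C\lambda\quad(\lambda>0).\tag{4.2}$$

In particular, $P=qV(z)+b(z)^m$ is bounded in $L^1(\Sigma)$.

*Step 1. Reduction to the oscillation of $\Psi(z)$.* Near a point of $\Gamma\times[2\tau,T-\tau]$, flatten $\Gamma$ by graph coordinates $(x',r)$. They have Jacobian one, and they turn $\Delta$ into $\operatorname{div}(\mathbf a\nabla)$ with $\mathbf a$ smooth.

Take smooth cutoffs $0\le\zeta,\zeta_1\le1$ supported in the chart and in $\tau<t<T$, with $\zeta=1$ near the point. We require that $\zeta_1=1$ on a neighbourhood of $(X,r)$ and of $\overline{B_r(X)}\times\{0\}$ whenever $(X,r)\in\operatorname{supp}\zeta$. By compactness it suffices to bound $\int_\Sigma\zeta FWq$ for $F=\Psi(z)$.

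Put $o(X,r)=\operatorname{av}_{Y,Z\in B_r(X)}|F(Y)-F(Z)|$. We claim that

$$\int_\Sigma\zeta FWq\le C\|F\|_{L^2}+C\int_{\operatorname{supp}\zeta}|\nabla q|\,\frac{o}{r}.\tag{4.3}$$

Suppose first that $F$ is an arbitrary smooth function. Let

$$U(X,r)=\int F(x'+re',t+sr^2)\,\chi(e',s)\,de'ds,$$

where $\chi$ is a smooth probability density supported in $B_1(0)$. Derivatives of the kernel annihilate constants, so

$$|U|\le C\operatorname*{av}_{B_r(X)}|F|,\qquad|\nabla U|+r|\nabla^2U|+r|U_t|\le C\,o/r .$$

Use $\psi=\partial_r(r\zeta U)$ in (2.6). Its trace is $\zeta F$, and $-\int q\psi_t=\int q_r\,r(\zeta U)_t$. Therefore

$$\int_\Sigma\zeta FWq=\int\big(\psi+q_r\,r(\zeta U)_t-\mathbf a\nabla q\cdot\nabla\psi\big),$$

and (4.3) follows.

Since $\inf z>0$, the function $F=\Psi(z)$ has a pointwise gradient $C'g$. Mollify $F$. The corresponding quantities $o/r$ converge pointwise and are dominated by a multiple of $MMg\in L^2$. So (4.3) passes to the limit, with the same constant.

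*Step 2. A pointwise inequality.* By concavity,

$$rV(2r)\le\beta(2r)-\beta(r)\le b(s)\qquad(s\le r\le\tfrac12).\tag{4.4}$$

Since $\alpha<1/2$, this gives $\Psi\le Cb^\alpha$, and so $\|F\|_{L^2}\le C$.

Now let $0<s<s'$, $q_0\ge0$, $q_1>0$ and $P_0=q_0V(s)+b(s)^m$. We claim that

$$\Psi(s)-\Psi(s')\le4\,(P_0/q_1)^\alpha\big(\sqrt{s'}-\sqrt s\big)+4m\,q_1^{1/(2m)}1_{\{q_1>2q_0\}}.\tag{4.5}$$

If $q_1\le2q_0$, then $V(2r)\le2P_0/q_1$ for $r\ge s$, and (4.5) follows. Otherwise, divide the points $r\in[s,\min(s',1/2)]$ into two classes.

- Where $q_1V(2r)\le(s'/r)^{1/2}(rV(2r))^m$, (4.4) gives $V(2r)^\alpha\le(P_0/q_1)^\alpha(s'/r)^{1/4}$. Since $\int_s^{s'}(s'/r)^{1/4}r^{-1/2}dr\le4(\sqrt{s'}-\sqrt s)$, these points contribute at most the first term.
- At the other points, $V(2r)^{m-1}r^m<q_1(r/s')^{1/2}$. Hence $V(2r)^\alpha r^{-1/2}\le q_1^{1/(2m)}(r/s')^{1/(4m)}r^{-1}$, whose integral over $]0,s'[$ is $4m\,q_1^{1/(2m)}$.

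This proves (4.5).

We have $o=2\operatorname{av}(F(Y)-F(Z))_+$. Apply (4.5) with $s=z(Y)$, $s'=z(Z)$, $q_0=q(Y,0)$ and $q_1=q(X,r)$. The last integral in (4.3) is then at most $C(T_1+T_2)$, where

$$T_1=\int_{\operatorname{supp}\zeta}\frac{|\nabla q|}{q^\alpha}\,\frac1r\operatorname*{av}_{Y,Z\in B_r(X)}P(Y)^\alpha\big(\sqrt{z(Z)}-\sqrt{z(Y)}\big)_+,$$

$$T_2=\int_{\operatorname{supp}\zeta}|\nabla q|\,q^{1/(2m)}\,\frac1r\operatorname*{av}_{Y\in B_r(X)}1_{\{q(X,r)>2q(Y,0)\}} .$$

*Step 3. The term $T_1$.* Summing (4.2) over dyadic levels gives $\int|\nabla q|^2q^{-2\alpha}\le C$, because $2\alpha<1$.

For given $Y,Z$, the set of $X$ with $Y,Z\in B_r(X)$ has measure at most $Cr^n$, and it is empty unless $r\ge c\,d(Y,Z)$. So the inequalities of Cauchy–Schwarz and Jensen, followed by integration in $X$ and $r$, give

$$T_1^2\le C\int_{\Sigma_\tau}P^{2\alpha}Dz\le C\|P\|_{L^1}^{1/m'}\|Dz\|_{L^m}.$$

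By Lemma 3 this is bounded.

*Step 4. The term $T_2$.* Fix a smooth nondecreasing $\Phi\le2$ which is the identity on $[0,1]$ and is constant on $[2,\infty[$. For $\lambda=2^{-j}(1+T)$, $j\ge0$, put $v=\zeta_1\lambda\Phi(q/\lambda)$. Then $v_t=\operatorname{div}E+E_0$, where

$$E=-\zeta_1\Phi'\,\mathbf a\nabla q,\qquad E_0=(\zeta_1)_t\lambda\Phi-\zeta_1\Phi'+\Phi'\,\mathbf a\nabla q\cdot\nabla\zeta_1+\lambda^{-1}\zeta_1\Phi''\,\mathbf a\nabla q\cdot\nabla q .$$

By (4.2), $\|\nabla v\|_{L^2}^2+\|E\|_{L^2}^2\le C\lambda$ and $\|E_0\|_{L^1}\le C$. Thus the right side in Lemma 4 is at most $C\lambda$.

If $\lambda/2<q(X,r)\le\lambda$ and $q(X,r)>2q(Y,0)$, then $v(X,r)-v(Y,0)>\lambda/4$. By Cauchy–Schwarz, (4.2) and Lemma 4, this layer contributes to $T_2$ at most

$$C\lambda^{1/(2m)}\cdot\lambda^{1/2}\cdot(\lambda^{-2}\lambda)^{1/2}=C\lambda^{1/(2m)}.$$

Summation over $j$ completes the proof. ∎

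## 5. PROOF OF THEOREM 1

If $V$ were integrable near $0$, Hölder's inequality and $\alpha<1/2$ would give $I_m(\beta)<\infty$. Hence $\beta(0+)=-\infty$ and $V(0+)=\infty$. In particular, all states are positive a.e. on $\Sigma$, and Lemma 1 applies.

*Step 1. Difference quotients.* Let $w,v\in L^m(\Sigma)$ and $\theta_j\downarrow0$. Let $y$ and $y_j$ be the states for $w$ and $w+\theta_jv$, and put $\omega_j=(y_j-y)/\theta_j$. By (2.1), $|\omega_j|\le L|v|$. Moreover,

$$\partial\omega_j/\partial\nu+\widetilde W_j\omega_j=v,\qquad\widetilde W_j=\int_0^1V\big(y+s(y_j-y)\big)\,ds,$$

and $\widetilde W_j\omega_j\in L^2(\Sigma)$. Choose $\varepsilon_j\downarrow0$ so that $W_j=\min(\widetilde W_j,V(\varepsilon_j))$ satisfies

$$\|(\widetilde W_j-W_j)\omega_j\|_{L^2(\Sigma)}\le1/j.\tag{5.1}$$

Then $W_j\to V(y)$ a.e.

Put $z_j=\max(y,y_j,\varepsilon_j)$. We have $W_j\ge V(z_j)$ and $b(z_j)\le b(y)$. The sum of pointwise gradients of $y$ and $y_j$ is a pointwise gradient of $z_j$. So Proposition 1 applies to $q_j=p[W_j;1,1]$, uniformly in $j$.

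*Step 2. The functions $W_jq_j$ are uniformly integrable on $\Sigma$.* We begin with short time intervals. We have

$$\int_{t_1}^{t_2}\!\!\int_\Gamma W_jq_j=\int_\Omega\big(q_j(t_2)-q_j(t_1)\big)+|\Omega|(t_2-t_1).$$

For $\chi\in C_0^\infty(\Omega)$, the equation and the bound $0\le q_j\le1+T$ give $|\frac d{dt}\int_\Omega q_j\chi|\le C_\chi$. So the right side is at most $C\|1-\chi\|_{L^1}+C_\chi(t_2-t_1)$. It follows that the times $t<2\tau$ and $t>T-\tau$ contribute uniformly little when $\tau$ is small.

Fix such a $\tau$, and let $\delta>0$ be small. At the remaining times, the set $\{z_j<\delta\}$ contributes at most $C_\tau/\Psi(\delta)$, which tends to zero with $\delta$. On $\{z_j\ge\delta\}$, concavity gives

$$W_j\le V(\delta/2)+2\delta^{-1}\big(b(y)+b(y_j)\big),$$

and the right side is bounded in $L^m(\Sigma)$. This proves the assertion.

*Step 3. Passage to the limit.* Let $(h,h_T)\in H$ and $p_j=p[W_j;h,h_T]$. Split the data into a bounded part and a part which is small in $L^1$. The solution for the first part is dominated by a multiple of $q_j$, and (2.7) controls the second. Hence $W_jp_j$ is uniformly integrable.

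We now use the theorems of Dunford–Pettis and Egorov, as in [1, §5]. Along a subsequence, $p_j\to p$ weakly in $L^2(0,T;H^1(\Omega))$ and $W_jp_j\to\mu$ weakly in $L^1(\Sigma)$. On every set where $V(y)$ is bounded and $W_j\to V(y)$ uniformly, we have $\mu=V(y)p$. Thus $p$ solves (2.5) with $\mu=V(y)p\in L^1(\Sigma)$.

By Lemma 2, $p$ does not depend on $v$ or on the sequences chosen. The map $\mathcal P:(h,h_T)\mapsto p|_\Sigma$ is therefore linear, and it is bounded from $H$ to $L^2(\Sigma)$. By (2.8) and (5.1),

$$\int_Qh\omega_j+\int_\Omega h_T\,\omega_j(T)\to\int_\Sigma pv .$$

That is, $(\omega_j,\omega_j(T))\to\mathcal P^*v$ weakly in $H$.

The convergence is strong. Indeed, the caloric functions $\omega_j$ are equicontinuous on compact subsets of $\Omega\times]0,T]$, and they are dominated by $L|v|$. Since $S$ is Lipschitz and $L^m(\Sigma)$ is dense in $L^2(\Sigma)$, the convergence extends to all $v\in L^2(\Sigma)$. So $S'(w)=\mathcal P^*$.

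*Step 4. The optimality system.* Take $w=u^*+f$. For a control $u$ write $(\omega,\omega_T)=\mathcal P^*(u-u^*)$. Compare $u^*$ with $u^*+\theta(u-u^*)$ and let $\theta\downarrow0$. Since $G$ is convex and $\varphi$ is convex and locally Lipschitz, we find that $u^*$ minimizes the convex function

$$u\mapsto\int_Q\ell\,(y^*-y_d)\,\omega+\varphi(y^*(T)+\omega_T)+G(u).$$

The sum and chain rules for subdifferentials apply because $\varphi$ is continuous. They give $h_T\in-\partial\varphi(y^*(T))$ such that $\mathcal P(-\ell(y^*-y_d),h_T)\in\partial G(u^*)$. This is (3.2)–(3.4). ∎

## 6. PROOF OF THEOREM 2

The optimal state will touch the barrier at a Cantor set of times. This set is thin enough for $\beta'(y^*)$ to be integrable, and thick enough to carry a measure of bounded heat potential.

*Step 1. The set $K$.* Let $R=256$. Since $I_m(\beta)<\infty$ and $V$ is monotone, the numbers $a_k=R^{-k/2}V(R^{-k})^\alpha$, $k\ge0$, are summable. Put $c_k=2^{-k}+\sum_ia_i2^{-|k-i|}$. Then

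$$\sum c_k<\infty,\qquad\tfrac12\le c_{k+1}/c_k\le2,\tag{6.1}$$

$$V(R^{-k})\le A_k:=(R^kc_k^2)^{m'}.\tag{6.2}$$

Define $\delta_k$ by $(R^{-k}\delta_k^{-1/2})^m=A_k$. Thus $\delta_k^{-1/2}=R^{km'}c_k^{2/(m-1)}$ and $A_k\delta_k^{1/2}=c_k^2$. Let $J_k$ be the power of $2$ with $1\le J_kc_k\delta_k^{1/2}<2$. Then

$$J_k\delta_kA_k\le2c_k,\qquad J_k^{-1}\delta_k^{-1/2}\le c_k.\tag{6.3}$$

By (6.1) and $m\ge2$,

$$\tfrac14R^{m'}\le J_{k+1}/J_k\le4R^{m'},\qquad\tfrac1{16}R^{-2m'}\le\delta_{k+1}/\delta_k\le16R^{-2m'}.$$

So $J_{k+1}/J_k$ is an integer, and $J_{k+1}\delta_{k+1}\le J_k\delta_k/4$.

Fix $k_0\ge1$ with $J_{k_0}\ge1$ and $J_{k_0}\delta_{k_0}\le T/4$. Put $K_{k_0-1}=[0,T]$ and reset $J_{k_0-1}=1$. To obtain $K_k$, cut each interval of $K_{k-1}$ into $J_k/J_{k-1}$ equal parts, and keep in each part the concentric closed interval of length $\delta_k$. Then $K_k$ consists of $J_k$ intervals $I$, whose triples $3I$ are disjoint and lie in the interior of $K_{k-1}$. The set $K=\bigcap K_k$ is compact and null.

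Let $\pi_k=1_{K_k}/|K_k|$. For $k_0\le j\le k$, an interval of length $2\delta_j$ has $\pi_k$-mass at most $3/J_j$. By (6.3), for all $t$ and $k$,

$$\int\frac{\pi_k(s)\,ds}{|t-s|^{1/2}}\le\delta_{k_0}^{-1/2}+\sum_{j=k_0}^{k-1}\frac3{J_j\delta_{j+1}^{1/2}}+\frac4{J_k\delta_k^{1/2}}\le C.\tag{6.4}$$

*Step 2. The state.* For each interval $I$ of $K_k$, choose a smooth $\phi_I$ with $1_I\le\phi_I\le1_{3I}$ and $|\phi_I'|\le2/\delta_k$. Let $s_{k_0}=1$ and $s_k=R^{-k}$ for $k>k_0$. Define

$$\eta=1-\sum_{k\ge k_0}(s_k-s_{k+1})\sum_{I\text{ of }K_k}\phi_I .$$

This function is continuous. It lies in $[s_{k+1},s_k]$ on $K_{k-1}\setminus K_k$, and it vanishes exactly on $K$.

Let $e^{t\Delta_D}$ be the Dirichlet heat semigroup. On $L^\infty(\Omega)$ it satisfies $\|\nabla e^{t\Delta_D}\|\le Ct^{-1/2}$ and $\|\Delta e^{t\Delta_D}\|\le Ct^{-1}$ for $t\le T$ [12, Chapter 3]. So $\Theta(\cdot,t)=-\partial_\nu e^{t\Delta_D}1$ satisfies $|\Theta|\le Ct^{-1/2}$ and $|\Theta_t|\le Ct^{-3/2}$.

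The caloric function with zero initial value and boundary value $\phi_I(t)$ has flux $\int_0^t\Theta(\sigma,t-s)\phi_I'(s)\,ds$. Let $t_I$ be the centre of $I$. Integrating by parts when $|t-t_I|>3\delta_k$, we see that this flux is bounded in absolute value by

$$C\delta_k^{-1/2}e_I(t),\qquad e_I(t)=(1+|t-t_I|/\delta_k)^{-3/2}.$$

The sets $I'=I\setminus K_{k+1}$, taken over all $k$ and $I$, are disjoint, and $|I'|\ge3\delta_k/4$. With $M$ the one-dimensional maximal operator, we have $\int\phi\,e_I\le C\delta_k\inf_IM\phi\le C\int_{I'}M\phi$ for $\phi\ge0$. Duality and (6.3) give

$$\Big\|\sum_{k,I}R^{-k}\delta_k^{-1/2}e_I\Big\|_{L^m}^m\le C\Big\|\sum_{k,I}R^{-k}\delta_k^{-1/2}1_{I'}\Big\|_{L^m}^m\le C\sum_kJ_k\delta_kA_k<\infty.$$

Thus the fluxes belonging to the partial sums of $\eta$ converge in $L^m(\Sigma)$ to some $\gamma$, and $y^*=1+L\gamma$ has trace $\eta$.

By (6.1)–(6.3),

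$$\int_0^TV(\eta)\,dt\le\sum_{k\ge k_0}|K_{k-1}|\,A_{k+1}<\infty.\tag{6.5}$$

Also $b(s)=\int_s^1V\le V(s)^{1/m}\int_0^1V^{1/m'}$ for $s\le1$, and $\int_0^1V^{1/m'}\le R\sum c_k^2<\infty$. Hence $\beta(\eta)\in L^m$. So $y^*$ is the state for

$$w^*=\gamma+\beta(\eta)\in L^m(\Sigma).$$

*Step 3. Two adjoint states.* For $i=0,1$ put

$$W^i_k=V(\eta)1_{[0,T]\setminus K_k}+i\,\pi_k,\qquad q^i_k=p[W_k^i;0,1].$$

Each $W_k^i$ is a bounded function of $t$, and by (6.5) its norm in $L^1(0,T)$ is bounded uniformly in $k$. We have $0\le q_k^i\le1$.

Along a subsequence, $q_k^i\to q^i$ weakly in $L^2(0,T;H^1(\Omega))$, and the traces converge weak-star in $L^\infty(\Sigma)$. We may also assume that $\pi_kq_k^1$ converges weak-star to a measure $\mu_s\ge0$, which is carried by $\Gamma\times K$. Then $q^i$ solves (2.5) with data $(0,1)$ and

$$\mu=V(\eta)q^i+i\,\mu_s.\tag{6.6}$$

We show that $\mu_s\ne0$. Let $U_k$ solve $-\partial_tU_k-\Delta U_k=0$, $\partial_\nu U_k=W_k^1$, $U_k(T)=0$. Then $e^{-U_k}$ is a subsolution of the problem for $q_k^1$, so $q_k^1\ge e^{-U_k}$. This is the usual Jensen bound in the Feynman–Kac formula. By (2.2) with time reversed, and by (6.4),

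$$\int_\Sigma U_k\pi_k\le C\iint|t-s|^{-1/2}\,W_k^1(s)\,\pi_k(t)\,ds\,dt\le C.$$

Jensen's inequality now gives $\int_\Sigma q_k^1\pi_k\ge c>0$ for all $k$. Hence $\mu_s\ne0$.

*Step 4. Both adjoint states are global subgradients.* Let $w\in L^2(\Sigma)$ have state $y$, with $\xi\in\beta(y)$ as in Section 2. By (2.8),

$$\int_\Omega(y-y^*)(T)=\int_\Sigma q_k^i\,(w-w^*)+\int_\Sigma q_k^i\,\big[W_k^i(y-\eta)-\xi+\beta(\eta)\big].$$

For $t\notin K_k$ the bracket is nonnegative, by concavity. For $t\in K_k$ it is at least $-s_{k+1}\pi_k-|\xi-\beta(\eta)|$, because $y\ge0$. The integral of this expression over $\Gamma\times K_k$ tends to zero. Therefore

$$\int_\Omega(y-y^*)(T)\ge\int_\Sigma q^i\,(w-w^*),\qquad i=0,1.\tag{6.7}$$

(Sign conditions on the adjoint state are a known route to global optimality for the obstacle problem; see [4].)

*Step 5. Conclusion.* Set $u^*=-q^1|_\Sigma$ and $f=w^*-u^*\in L^m(\Sigma)$. By (6.7), the cost (3.5) of any control $u$ exceeds that of $u^*$ by at least $\frac12\|u-u^*\|_{L^2(\Sigma)}^2$. So $(y^*,u^*)$ is the unique optimal pair, and (a) holds.

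For this cost, (3.2) and (3.4) say that $p_t+\Delta p=0$, $p(T)=-1$ and $p|_\Sigma=u^*$. The data and the trace determine $p$, so $p=-q^1$. By (6.6), $\partial p/\partial\nu+\beta'(y^*)p=\mu_s$. This proves (b).

By (6.6), $q^0$ and $q^1$ have different fluxes, and hence different traces. If $S$ were Gâteaux differentiable at $w^*$, then (6.7) would identify both traces with the gradient of $w\mapsto\int_\Omega y(T)$. This contradiction proves (c). ∎

**Remark.** Theorem 1 does not come from the contact set being polar. Let $m=2$, and let $\beta$ satisfy (i) and equal $-r^{-1}|\log r|^{-a}$ near $0$, where $2<a\le4$. Then $I_2(\beta)=\infty$.

The construction of $K$, $\eta$ and $\gamma$ uses only (6.1) for large $k$, so it can be carried out with $c_k=k^{-a/2}$. Inequality (6.2) now fails, but $b(R^{-k})^2\le CA_k$. The summation in (6.5) therefore gives $\beta(\eta)\in L^2$. We obtain a state, with $w^*\in L^2(\Sigma)$, whose continuous trace vanishes on $\Gamma\times K$. By (6.4) this set carries a nonzero measure of bounded heat potential, so it has positive thermal capacity in the sense of [10], [13]. Nevertheless, by Theorem 1 and its proof, $S$ is differentiable at $w^*$ and the adjoint flux is integrable.
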